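# Outlier Robust PCA with a Running-Time Exponent Independent of the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier robust PCA removes $k$ columns from an $m\times n$ matrix so that the rest is as close as possible to rank $r$. Shah, He, Maung and Schweitzer showed that weighted A\* search achieves error at most $e^*+\varepsilon g_{\max}$, where $e^*$ is the optimum and $g_{\max}$ is the error of ordinary PCA. We give a randomized search that achieves $e^*+\varepsilon\min\{g_{\max},e^*+k\tau\}$, where $\tau$ is the largest error of a single inlier in an optimal solution. It uses $F(r,\varepsilon)(k+1)^{r+1}\,\mathrm{poly}(n,m)$ real arithmetic operations, so the exponent does not depend on $\varepsilon$. The same search achieves error $(1+\varepsilon)e^*$ with exponent $O(r/\varepsilon)$. Under the randomized Exponential Time Hypothesis (ETH) the exponent must grow linearly with $r$. Under the randomized Gap-ETH, replacing $k\tau$ by $k^{1-\zeta}\tau$ for a fixed $\zeta>0$ forces an exponent $\Omega(1/\sqrt\varepsilon)$, even for $r=1$.

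## 1. Introduction

Principal component analysis (PCA) approximates the columns $x_1,\dots,x_n$ of an $m\times n$ matrix $X$ by points of an $r$-dimensional subspace. A few atypical columns can move this subspace arbitrarily. One remedy is to declare $k$ columns to be outliers and fit only the others. The difficulty lies in choosing them.

Shah, He, Maung and Schweitzer (Ref. 1) treat this choice as a graph search. Their main theorem states that weighted A\* returns an outlier set $Q$ with error

$$e(Q)\le e^*+\varepsilon g_{\max}. \tag{1}$$

Here $e^*$ is the optimal error and $g_{\max}$ is the PCA error of the whole matrix. The theorem has two limitations. The quantity $g_{\max}$ includes the outliers, so it can be arbitrarily large compared with $e^*$. Also, no bound better than exhaustive search is proved for the running time. A later approximation scheme (Ref. 4) runs in polynomial time for fixed $r$ and $\varepsilon$, but the degree of the polynomial is $O(r\log r/\varepsilon^2)$.

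We strengthen the bound and remove $\varepsilon$ from the degree. Let $\tau$ be the largest error of a single inlier in an optimal solution. On every input, our algorithm returns exactly $k$ outliers that satisfy, with probability at least $2/3$,

$$e(Q)\le e^*+\varepsilon\min\{g_{\max},\ e^*+k\tau\}. \tag{2}$$

It uses $F\cdot(k+1)^{r+1}\,\mathrm{poly}(n,m)$ real arithmetic operations, where $F=(2r/\varepsilon)^{O(r^3/\varepsilon)}$. The second term of the minimum involves only errors of inliers. For example, if $k\le n/2$ and no inlier has more than $K$ times the average inlier error, then (2) gives the ratio $1+(K+1)\varepsilon$, however large the outliers are.

Run for longer, the algorithm achieves the ratio $1+\varepsilon$ on every input, with $O(r/\varepsilon)$ in place of $r+1$. Two conditional lower bounds complement these results. The exponent $r+1$ is optimal up to a constant factor, even for (1). The power of $k$ in (2) cannot be lowered without bringing $\varepsilon$ back into the exponent.

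Section 2 defines the problem and reviews earlier work. Section 3 collects the tools, and Section 4 presents the algorithm. Its guarantees are proved in Section 5, and the lower bounds in Section 6.

## 2. The Problem Being Addressed

The input consists of $X$ and integers $1\le k<n$ and $1\le r<m$. For an index set $J$, let $X_J$ be the corresponding column submatrix. Let $V_J$ be the span of $r$ leading eigenvectors of $X_JX_J^T$, and define

$$g(J)=\sum_{i\in J}\operatorname{dist}^2(x_i,V_J)=\min_{\dim V\le r}\ \sum_{i\in J}\operatorname{dist}^2(x_i,V).$$

The error of an outlier set $Q$ is $e(Q)=g(\{1,\dots,n\}\setminus Q)$, and $g_{\max}=e(\emptyset)$. We wish to minimize $e(Q)$ subject to $|Q|=k$.

Fix an optimal solution, let $P$ be its set of inliers, and let $\Pi^*$ be the orthogonal projection on $V_P$. Put

$$C=X_PX_P^T,\qquad e^*=g(P),\qquad \tau=\max_{i\in P}\operatorname{dist}^2(x_i,V_P).$$

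Then $\Pi^*$ commutes with $C$, and $e^*\le g(J)\le g_{\max}$ whenever $P\subseteq J$.

For a subspace $V$, let $\operatorname{far}(V)$ be the indices of the $k$ columns farthest from $V$. Ties are always broken by index. If $\dim V\le r$, then

$$e^*\le e(\operatorname{far}(V))\le\sum_{i\notin \operatorname{far}(V)}\operatorname{dist}^2(x_i,V)\le\sum_{i\in P}\operatorname{dist}^2(x_i,V). \tag{3}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order.

### 2.1. Previous approaches

Wan and Schweitzer (Ref. 2) accelerate the search approach by eliminating columns in chunks, again with bounds on suboptimality. We know of no polynomial running time bound for these searches at fixed $r$ and $\varepsilon$ under guarantee (1).

Simonov, Fomin, Golovach and Panolan (Ref. 3) solve the problem exactly in time $n^{O(m^2)}$. Under ETH they exclude constant-factor approximation with exponent $o(m)$. That lower bound concerns relative error and does not cover (1).

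Dahiya, Fomin, Panolan and Simonov (Ref. 4) obtain the ratio $1+\varepsilon$ in time $n^{O(r\log r/\varepsilon^2)}m^{O(1)}$. In, Li, Woodruff and Wu (Ref. 5) obtain it through coresets, in time exponential in $k/\varepsilon$. To our knowledge these are the best published bounds in unrestricted dimension, both for the ratio $1+\varepsilon$ and for (1). Our improvement is in the exponent of the input size. Because of the factor $F$, Ref. 4 can be faster when $r$ is large relative to $\log n$, and Ref. 5 when $k$ is small.

Other work relaxes the problem. Bhaskara and Kumar (Ref. 6) allow extra rank and extra outliers. Deshpande and Pratap (Ref. 7) find a few columns whose span contains a good subspace. They assume that the inliers account for a given fraction of the optimal subspace's error on all columns. We keep $r$ and $k$ exact and assume nothing about the data.

## 3. The Main Tools

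The algorithm builds on adaptive sampling (Ref. 8), column pivoting (Ref. 9), and guessing coefficients in a space of small dimension (see, e.g., Ref. 10). This section records the facts needed to analyze them.

### 3.1. Triangular factors

**Claim 1.** *Let $Y=HT$, where $H$ has $t\le r+1$ nonzero orthogonal columns and $T$ is upper triangular, with $|T_{jj}|\ge1$ and $\|T\|_F\le5r$. Then $\|T^{-1}\|\le(5r)^r$ and*

$$\|(I-\Pi^*)H\|\le(5r)^r\|(I-\Pi^*)Y\|_F .$$

*If $t=r+1$, the shortest column of $H$ has length at most $\|(I-\Pi^*)H\|$.*

**Proof.** The singular values of $T$ are at most $5r$ and their product is at least 1. This bounds $\|T^{-1}\|$, and $H=YT^{-1}$ gives the second inequality. If $t=r+1$, the shortest column length is the $(r+1)$st singular value of $H$. It is at most $\|H-\Pi^*H\|$ because $\Pi^*H$ has rank at most $r$. ∎

### 3.2. Determinantal sampling

Given vectors $b_i$, $i\in P$, and $\lambda>0$, put $B=\sum_i b_ib_i^T$. For $S\subseteq P$, let $G_S$ be the Gram matrix of $(b_i)_{i\in S}$, and let $\Pi_S$ be the projection on their span. Expansion in principal minors gives

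$$\sum_{S\subseteq P}\lambda^{-|S|}\det G_S=\det(I+B/\lambda). \tag{4}$$

Thus $\pi(S)=\lambda^{-|S|}\det G_S/\det(I+B/\lambda)$ is a probability distribution. The following properties are known (see Ref. 11). We include the short proof.

**Claim 2.** *We have $\pi(S)\le\prod_{i\in S}(\|b_i\|^2/\lambda)$, and*

$$\mathbb E_\pi|S|=\operatorname{tr}\big(B(B+\lambda I)^{-1}\big),\qquad \mathbb E_\pi(I-\Pi_S)=\lambda(B+\lambda I)^{-1}.$$

**Proof.** The first statement follows from Hadamard's inequality. The second follows by differentiating the logarithm of (4) in $\lambda$. For the third, append any vector $y$ to the family. The left side of (4) is multiplied by $1+\mathbb E_\pi\|(I-\Pi_S)y\|^2/\lambda$, and the right side by $1+y^T(B+\lambda I)^{-1}y$. ∎

## 4. Our Approach

Picking an inlier by guessing can cost a factor of $k+1$. The main idea is that about $r$ such guesses suffice for (2), whatever the accuracy. They give a rough description of the inliers. The remaining random choices then succeed with a probability that depends only on $r$ and $\varepsilon$.

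### 4.1. Frames

For $0<\varepsilon\le1$, set

$$\Gamma=32r^2(5r)^{2r},\qquad s=\lceil 21r/\varepsilon\rceil .$$

A *frame* is a triple $(J,D,\rho)$ consisting of an index set, an $m\times r$ matrix and a number. It is *valid* if $\rho>0$ and

$$P\subseteq J,\qquad C\preceq\Gamma(DD^T+\rho I),\qquad \|(I-\Pi^*)D\|_F^2\le\Gamma\rho. \tag{5}$$

The last condition places $D$ near the optimal subspace. The middle one ensures that small changes to the columns of $D$ have a small effect on the inliers.

### 4.2. The algorithm

Figure 1 shows one *trial*. The algorithm runs independent trials and keeps the subset with the smallest error. It does not need to know $e^*$ or $\tau$.

> **Trial**
>
> 1. Toss a fair coin to run either *Sample* or *Pivot*, obtaining $(J,D,\rho)$.
> 2. Let $U_0=\operatorname{span}D+V_J$, and let $b_i$ be the component of $x_i$ orthogonal to $U_0$. Choose $t$ uniformly from $\{0,\dots,s\}$. Draw $t$ independent indices from $J$ with probabilities proportional to $\|b_i\|^2$ (none if these all vanish). Let $U$ be the span of $U_0$ and the drawn columns.
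> 3. Draw $E$ uniformly from the $m\times r$ matrices with columns in $U$ and $\|E\|_F\le3\sqrt{\Gamma\rho}$.
> 4. Return the better of $\operatorname{far}(\operatorname{span}(D+E))$ and $\operatorname{far}(V_J)$.
>
> **Sample.** Start with an empty matrix $D$ and repeat:
>
> 1. Compute $a_i=\operatorname{dist}^2(x_i,\operatorname{span}D)$, $K=\operatorname{far}(\operatorname{span}D)$ and $\rho=\sum_{i\notin K}a_i$.
> 2. If $\rho=0$, end the trial and return $K$.
> 3. If $D$ has $r$ columns, output $(J,D,\rho)$ with $J=\{i:a_i\le\Gamma\rho\}$.
> 4. Set $u_i=1$ for $i\in K$ and $u_i=a_i/\rho$ otherwise. Draw $i$ with probability $u_i/(k+1)$ and an integer $\ell\ge0$ with probability $2^{-\ell-1}$. Append $\sqrt{2^\ell/u_i}\;x_i$ to $D$.
>
> **Pivot.** Start with $J=\{1,\dots,n\}$ and no pivots. Repeat $r+1$ times:
>
> 1. Sort $J$ by decreasing distance from the span of the pivots.
> 2. Delete an initial segment of $J$ whose length is uniform in $\{0,\dots,k\}$. If nothing remains, end the trial with an arbitrary $k$-subset.
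> 3. Make the first remaining column a pivot. It stays in $J$.
>
> Output $(J,D,\rho)$, where $\rho=g(J)/\varepsilon$ and $D$ consists of $r$ leading left singular vectors of $X_J$, multiplied by their singular values.

*Fig. 1. One trial of the search for the outlier columns.*

## 5. The Guarantees

### 5.1. Suboptimality theorems

Throughout, $F=(2r/\varepsilon)^{c_0r^3/\varepsilon}$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 1 (The capped suboptimality theorem).** *For every input and every $0<\varepsilon\le1$, one trial returns a set $Q$ of $k$ columns such that*

$$e(Q)\le e^*+\varepsilon\min\{g_{\max},\ e^*+k\tau\}$$

*with probability at least $F^{-1}(k+1)^{-r-1}$.*

The proof has four parts. Claims 3 and 4 analyze the two ways of constructing a frame. Claim 5 shows that $U$ nearly contains the optimal approximation, and Claim 6 shows that Step 3 locates it.

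**Claim 3.** *If $e^*=0$, Sample returns a subset of error 0 with probability at least $(4k+4)^{-r}$. If $e^*>0$, then with probability at least $\frac12(4k+4)^{-r}$ it outputs a valid frame with*

$$\rho\le\Gamma e^*,\qquad g(J)\le(k+1)\Gamma^2e^*.$$

**Proof.** We compare Sample with an ideal process that knows $P$. In round $j$, put $Z_j=\sum_{i\in P}a_i$. The ideal process draws $i\in P$ with probability $p_i=a_i/Z_j$ and takes the least $\ell\ge0$ with $2^\ell/u_i\ge1/p_i$.

By (3), $\rho\le Z_j$, so $u_i\ge p_i$. Hence

$$1/p_i\le 2^\ell/u_i<2/p_i. \tag{6}$$

Sample draws this pair $(i,\ell)$ with probability $u_i2^{-\ell-1}/(k+1)\ge p_i/(4k+4)$. It therefore reproduces each ideal outcome of at most $r$ draws with at least $(4k+4)^{-r}$ times its ideal probability.

Each ideal draw adds an inlier outside the current span. If $e^*=0$, then $X_P$ has rank at most $r$, so $\rho$ vanishes after at most $r$ draws. This proves the first statement.

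Suppose $e^*>0$. For the analysis, let the ideal process make one extra draw, giving $D'=[d_1,\dots,d_{r+1}]$. This is possible because $Z_1\ge\dots\ge Z_{r+1}\ge e^*$. Let $q_1,\dots,q_{r+1}$ be the orthonormal Gram–Schmidt vectors of $D'$, and write

$$D'=HT,\qquad H=\big[\sqrt{Z_1}\,q_1,\dots,\sqrt{Z_{r+1}}\,q_{r+1}\big].$$

The matrix $T$ is upper triangular, and $1\le T_{jj}^2<2$ by (6). Since $q_l$ is orthogonal to the first $l-1$ draws, $\|X_P^Tq_l\|^2\le Z_l$. Conditioning on the earlier draws and using (6), we get for $l<j$

$$\mathbb E\,T_{lj}^2\le2\|X_P^Tq_l\|^2/Z_l\le2 .$$

In the same way $\mathbb E\|(I-\Pi^*)d_j\|^2\le2e^*$ for every $j$. Thus $\mathbb E\|T\|_F^2\le6r^2$ and $\mathbb E\|(I-\Pi^*)D'\|_F^2\le4re^*$. By Markov's inequality, with probability at least $1/2$,

$$\|T\|_F\le5r,\qquad \|(I-\Pi^*)D'\|_F^2\le16re^*. \tag{7}$$

Assume (7). Claim 1 and (3) show that the output value $\rho$ satisfies

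$$e^*\le\rho\le Z_{r+1}\le16r(5r)^{2r}e^*=\Gamma e^*/(2r). \tag{8}$$

Every inlier has $a_i\le Z_{r+1}\le\Gamma\rho$, so $P\subseteq J$. The third condition in (5) follows from (7) and (8).

For the second condition, split a vector $y$ into its components along $q_1,\dots,q_r$ and a remainder. Cauchy–Schwarz gives

$$\|X_P^Ty\|^2\le(r+1)\Big(\sum_{j\le r}Z_j(q_j^Ty)^2+Z_{r+1}\|y\|^2\Big).$$

Claim 1, applied to the leading $r\times r$ block of $T$, bounds the sum by $(5r)^{2r}\|D^Ty\|^2$. With (8), this gives $y^TCy\le\Gamma(\|D^Ty\|^2+\rho\|y\|^2)$.

Finally, $g(J)\le\sum_{i\in J}a_i\le\rho+k\Gamma\rho\le(k+1)\Gamma^2e^*$. The asserted properties depend only on the first $r$ draws, so the comparison with Sample completes the proof. ∎

**Claim 4.** *With probability at least $(k+1)^{-r-1}$, Pivot outputs $J\supseteq P$ with*

$$g(J)\le\|(I-\Pi^*)X_J\|_F^2\le\Gamma(e^*+k\tau). \tag{9}$$

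*If in addition $g(J)>\varepsilon(e^*+k\tau)$, the frame is valid.*

**Proof.** With the stated probability, every round deletes exactly the columns that precede the first inlier. Then $P\subseteq J$ and all pivots are inliers.

Let $h_1\ge\dots\ge h_{r+1}$ be the distances of the pivots from the spans of their predecessors, and let $t$ of them be positive. Let $Y$ consist of the first $t$ pivots, with orthonormal Gram–Schmidt vectors $q_j$. Every column $x$ of the final $X_J$ is within $h_j$ of the span of the first $j-1$ pivots. In particular $|q_j^Tx|\le h_j$.

It follows that $Y=HT$, where $H=[h_1q_1,\dots,h_tq_t]$ and $T$ is unit upper triangular with entries in $[-1,1]$. Claim 1 gives

$$\|(I-\Pi^*)H\|\le\beta,\qquad h_{r+1}\le\beta,\qquad\text{where }\beta=(5r)^r\sqrt{2r\tau}.$$

Each column of $X_J$ has the form $Hc+z$ with $\|c\|\le\sqrt{2r}$ and $\|z\|\le h_{r+1}$. Its squared distance from $V_P$ is therefore at most $(\sqrt{2r}+1)^2\beta^2\le\Gamma\tau$. Since $|J\setminus P|\le k$, this proves (9).

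For validity, note that $C\preceq X_JX_J^T\preceq DD^T+g(J)I$. Also $DD^T\preceq X_JX_J^T$, so (9) bounds $\|(I-\Pi^*)D\|_F^2$ by $\Gamma(e^*+k\tau)<\Gamma\rho$. ∎

In the next two claims the frame is fixed, $e^*>0$, and $\Delta$ is any number with $\Delta\ge\varepsilon e^*$. We write $\Pi_U$ for the projection on $U$.

**Claim 5.** *If $P\subseteq J$, then Step 2 gives*

$$\|(I-\Pi_U)\Pi^*X_P\|_F^2\le\Delta/2 \tag{10}$$

*with probability at least $\dfrac1{3(s+1)}\min\Big\{1,\dfrac{\Delta}{6r\,g(J)}\Big\}^s$.*

**Proof.** Let $\Pi_0$ be the projection on $U_0$. Put $\lambda=\Delta/(6r)$ and

$$B=(I-\Pi_0)C(I-\Pi_0),\qquad B_r=(I-\Pi_0)\Pi^*C\Pi^*(I-\Pi_0).$$

Then $B=\sum_{i\in P}b_ib_i^T$. Since $\Pi^*$ commutes with $C$, we have $B_r\preceq B$ and $\operatorname{tr}(B-B_r)\le e^*$. If $B=0$, then $B_r=0$ and (10) always holds, so assume $B\ne0$.

If the drawn indices form a set $S\subseteq P$, the left side of (10) equals $\operatorname{tr}((I-\Pi_S)B_r)$. Because $B_r\preceq B$ has rank at most $r$, we have $\operatorname{tr}((B+\lambda I)^{-1}B_r)\le r$. Claim 2 now gives

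$$\mathbb E_\pi\operatorname{tr}((I-\Pi_S)B_r)\le\lambda r=\Delta/6,\qquad \mathbb E_\pi|S|\le r+e^*/\lambda\le s/3.$$

By Markov's inequality, the sets of size at most $s$ that satisfy (10) have total $\pi$-probability at least $1/3$.

Since $\sum_{i\in J}\|b_i\|^2\le g(J)$, Step 2 draws exactly such a set $S$ with probability at least

$$\frac1{s+1}\prod_{i\in S}\frac{\|b_i\|^2}{g(J)}\ \ge\ \frac{\pi(S)}{s+1}\min\Big\{1,\frac\lambda{g(J)}\Big\}^s,$$

again by Claim 2. Summing over these disjoint events proves the claim. ∎

**Claim 6.** *If the frame is valid and (10) holds, then Steps 3 and 4 give $e(Q)\le e^*+\Delta$ with probability at least*

$$\min\Big\{\frac14,\ \frac{\Delta}{18\Gamma^2\rho}\Big\}^{r(s+2r)/2}.$$

**Proof.** Let the columns of $V$ be an orthonormal basis of $V_P$. Take a polar decomposition $V^TD=O\Sigma$, with $O$ orthogonal and $\Sigma\succeq0$, and define $Y=VO(\Sigma+\sqrt\rho\,I)$. Its columns span $V_P$. By (5),

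$$\|Y-D\|_F^2=r\rho+\|(I-\Pi^*)D\|_F^2\le2\Gamma\rho,$$

$$YY^T\succeq\Pi^*(DD^T+\rho I)\Pi^*\succeq\Pi^*C\Pi^*/\Gamma .$$

Put $W=Y^+X_P$, where $Y^+$ is the pseudoinverse. Then $YW=\Pi^*X_P$ and $\|W\|^2\le\Gamma$. Moreover $(I-\Pi^*)X_PW^T=0$, since $V_P$ is invariant under $C$.

The matrix $\hat Y=D+E$ has its columns in $U$. Two applications of Pythagoras' theorem give

$$\begin{aligned}\|X_P-\hat YW\|_F^2&=e^*+\|(Y-\hat Y)W\|_F^2\\&=e^*+\|(I-\Pi_U)\Pi^*X_P\|_F^2+\|(\Pi_UY-\hat Y)W\|_F^2\\&\le e^*+\Delta/2+\Gamma\|E_0-E\|_F^2,\end{aligned}$$

where $E_0=\Pi_U(Y-D)$. By (3), it suffices that $\|E-E_0\|_F^2\le\Delta/(2\Gamma)$.

Step 3 samples from a ball of radius $R=3\sqrt{\Gamma\rho}$ in dimension at most $r(s+2r)$. As $\|E_0\|_F\le R/2$, this ball contains the ball of radius $\min\{R/2,\sqrt{\Delta/(2\Gamma)}\}$ around $E_0$. The ratio of the two volumes gives the bound. ∎

**Proof of the capped suboptimality theorem.** If $e^*=0$, apply Claim 3. Assume $e^*>0$, and suppose that a valid frame satisfies, for some $0<\theta\le1$ and $\Delta\ge\varepsilon e^*$,

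$$\Delta/g(J)\ge\theta\varepsilon/\Gamma^2,\qquad \Delta/\rho\ge\varepsilon^2/\Gamma. \tag{11}$$

By Claims 5 and 6, the rest of the trial gives $e(Q)\le e^*+\Delta$ with probability at least $\theta^s(\varepsilon/\Gamma)^{O(rs)}$. Since $\log\Gamma=O(r\log2r)$ and $s=O(r/\varepsilon)$, this is at least $4^{r+1}\theta^s/F$ when $c_0$ is large enough.

If $g_{\max}\le e^*+k\tau$, take $\Delta=\varepsilon g_{\max}$. The frame of Claim 3 satisfies (11) with $\theta=1$. Counting the coin toss, it occurs with probability at least $4^{-r-1}(k+1)^{-r}$.

Otherwise take $\Delta=\varepsilon(e^*+k\tau)$. The event of Claim 4 occurs with probability at least $\frac12(k+1)^{-r-1}$. If $g(J)\le\Delta$, then (3) gives $e(\operatorname{far}(V_J))\le g(J)\le\Delta$. If $g(J)>\Delta$, the frame is valid, and (9) gives (11) with $\theta=1$. Multiplying the probabilities proves the theorem in each case. ∎

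The same argument interpolates between additive and relative error.

**Theorem 2 (The relative suboptimality theorem).** *For every input, $0<\varepsilon\le1$ and $0\le\delta\le1$, one trial gives*

$$e(Q)\le(1+\varepsilon)e^*+\delta g_{\max}$$

*with probability at least $F^{-1}(k+1)^{-r}\max\{\delta,1/(k+1)\}^{s}$.*

**Proof.** The case $e^*=0$ follows from Claim 3. Otherwise take $\Delta=\varepsilon e^*+\delta g_{\max}$. The frame of Claim 3 has $\rho\le\Gamma e^*$ and $g(J)\le\min\{g_{\max},(k+1)\Gamma^2e^*\}$. It therefore satisfies (11) with $\theta=\max\{\delta,1/(k+1)\}$. ∎

### 5.2. Running time

We count real arithmetic operations and random draws. As in Ref. 3, PCA is treated as a polynomial-time subroutine. A trial then costs a fixed polynomial in $n$, $m$ and $s$.

If a trial succeeds with probability at least $p$, the best of $\lceil2/p\rceil$ trials succeeds with probability above $2/3$. This gives the following bounds, where the polynomial has absolute constant degree.

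| Bound on $e(Q)$ | Running time, divided by $(2r/\varepsilon)^{O(r^3/\varepsilon)}\mathrm{poly}(n,m)$ |
|---|---|
| $e^*+\varepsilon\min\{g_{\max},e^*+k\tau\}$ | $(k+1)^{r+1}$ |
| $(1+\varepsilon)e^*+\delta g_{\max}$, for $0<\delta\le1$ | $(k+1)^r\,\delta^{-\lceil21r/\varepsilon\rceil}$ |
| $(1+\varepsilon)e^*$ | $(k+1)^{r+\lceil21r/\varepsilon\rceil}$ |

## 6. Lower Bounds

In this section inputs are rational, $L$ is their length in bits, and time is measured in bit operations. Algorithms may fail with probability $1/3$. We use two standard consequences of the hypotheses.

- Under the randomized ETH there is $\gamma>0$ such that Subset Sum on $N$ positive integers of $\mathrm{poly}(N)$ bits cannot be solved in time $O(2^{\gamma N})$. This follows from sparsification (Ref. 12) and the usual reduction from 3-SAT.
- Under the randomized Gap-ETH (Refs. 13 and 14) there are $d,\kappa,\gamma>0$ such that the maximum cut of an $N$-vertex graph of degree at most $d$ cannot be estimated within $\kappa N$ in time $O(2^{\gamma N})$. This follows from the linear-size reductions of Ref. 15.

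### 6.1. Dependence on the rank

**Theorem 3 (The rank theorem).** *Assume the randomized ETH and fix $0<\varepsilon<1$. There is $c>0$ such that, for every sufficiently large fixed $r$, no algorithm achieves (1) in time $O(L^{cr})$.*

**Proof.** We first show that (1) decides whether some $r$ of the integer vectors $z_1,\dots,z_p\in\mathbb Z^r$ are linearly dependent, where $p>r$. Put $k=p-r$ and $R=\lfloor k/(1-\varepsilon)\rfloor+1$. Let $X$ have the columns $(Mz_i,0)$, where $M=R(\sum_i\|z_i\|^2)^r$, together with $R$ copies of $(0,1)$. Then $g_{\max}\le R$.

Suppose the vectors $z_i$ retained by $Q$ span $\mathbb R^r$. The sum of their outer products is an integer positive definite matrix, so its least eigenvalue is at least $(\sum_i\|z_i\|^2)^{-r}$. Hence $e(Q)\ge R-k>\varepsilon g_{\max}$.

If a dependent $r$-tuple exists, then $e^*=0$, so (1) forces the retained vectors not to span. If none exists, they always span, since at least $r$ are retained. A rank computation therefore decides the question.

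It remains to reduce Subset Sum to this question, which we do with known constructions (Refs. 16 and 17). Split the $N$ numbers evenly into $r$ groups. Let $b$ be the target, and let the integer $B$ exceed $b$ plus $r$ times the sum of all the numbers. For each distinct subset sum $a$ of group $j$, form

$$t=r\big(a+B(r+1)^j\big)-b-B\sum_{l=1}^r(r+1)^l .$$

These integers are distinct. Some $r$ of them add up to zero exactly when they come from different groups and their subset sums add up to $b$.

Map $t$ to $(1,t,\dots,t^{r-2},t^r)$. The determinant of $r$ such vectors is their Vandermonde determinant times the sum of their values $t$. So a dependent $r$-tuple exists exactly when the Subset Sum instance is solvable. Since $L=2^{O(N/r)}$, the total time would be $2^{O(cN+N/r)}$, which is impossible for small $c$ and large $r$. ∎

### 6.2. Dependence on the error term

**Theorem 4 (The error term theorem).** *Assume the randomized Gap-ETH and fix $0<\zeta\le1/2$. There is $c>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm for $r=1$ achieves*

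$$e(Q)\le e^*+\varepsilon\,(e^*+k^{1-\zeta}\tau) \tag{12}$$

*in time $O(L^{c/\sqrt\varepsilon})$. In particular, this applies to the ratio $1+\varepsilon$.*

The columns will encode random points of the cube. Claim 7 shows that the best mean of a small fraction of these points reveals the maximum cut.

Consider a graph with $N$ vertices, edge set $\mathcal E$, degrees at most $d$, Laplacian $\Lambda$ and maximum cut $\phi$. Then $\|\Lambda\|\le2d$ and $\max_{\sigma\in\{\pm1\}^N}\sigma^T\Lambda\sigma=4\phi$.

Let $0<\alpha\le1/(32d)$ be the square of a rational number. Let $\beta\le\alpha$ be the reciprocal of a positive integer, and put $\eta=\alpha\beta^2$. Implied constants depend only on $d$ unless stated otherwise, and $N$ is large in terms of $\alpha$ and $\beta$. By adding isolated vertices, assume that $(1+\beta)N/2$ is an integer. Define

$$p=2^{-N}\binom N{(1+\beta)N/2},\qquad n=\lceil N^5p^{-1/\zeta}\rceil,\qquad t=\lceil pn/2\rceil,\qquad k=n-t.$$

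Stirling's formula gives

$$\ln(1/p)=N\big(\beta^2/2+\beta^4/12+O(\beta^6)\big). \tag{13}$$

Draw $z_1,\dots,z_n$ independently and uniformly from $\{\pm1\}^N$. Halfspaces cut out $2^{O(N^2)}$ subsets of the cube, and $n\ge N^5/p^2$. By Hoeffding's inequality, with probability $1-o(1)$ the sample frequency of every halfspace is within $p/(20N)$ of its probability. Assume this holds. Write $\mu_S$ for the mean of $(z_i)_{i\in S}$.

**Claim 7.** $\displaystyle\max_{|S|=t}\ \mu_S^T(I+\eta\Lambda)\mu_S=\beta^2N+4\alpha\beta^4\big(\phi\pm O(\alpha)N\big).$

**Proof.** For the lower bound, let $\sigma$ describe a maximum cut. The halfspace $\sigma^Tz\ge\beta N$ has probability at least $p$, so it contains $t$ sample points. Let $\mu$ be their mean. We use Cauchy–Schwarz, the inequality $N^2/x\ge2N-x$, and $(I+\eta\Lambda)^{-1}\preceq I-\eta\Lambda+\eta^2\Lambda^2$ to get

$$\mu^T(I+\eta\Lambda)\mu\ge\frac{\beta^2N^2}{\sigma^T(I+\eta\Lambda)^{-1}\sigma}\ge\beta^2\big(N+4\eta\phi-4d^2\eta^2N\big).$$

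For the upper bound, let $\mu=\mu_S$ with $|S|=t$, and take any $w\in[-2,2]^N$. Since $|w^Tz_i|\le2N$, at least a $1/(5N)$ fraction of $S$ lies in the halfspace $w^Tz\ge w^T\mu-1$. This halfspace has sample frequency at least $p/(10N)$, and thus probability at least $p/(20N)$. The exponential Markov inequality gives

$$\sum_v(w_v\mu_v-\ln\cosh w_v)\le\ln(1/p)+O(\log N). \tag{14}$$

The even function $x\mapsto\max_{|w|\le2}(wx-\ln\cosh w)$ vanishes at 0. On $[0,1)$ its derivative is $\min\{2,\operatorname{artanh}x\}\ge x+x^3/3$. It is therefore at least $x^2/2+x^4/12$ on $[-1,1]$.

Write $\mu=\beta y$. Maximizing (14) over $w$ and using (13) yields

$$\|y\|^2+\frac{\beta^2}6\sum_vy_v^4\le N\Big(1+\frac{\beta^2}6+O(\beta^4)\Big).$$

Put $\omega=\sum_v(y_v^2-1)^2$, so that $\sum_vy_v^4=\omega+2\|y\|^2-N$. Substituting and dividing by $1+\beta^2/3$ gives

$$\|y\|^2\le N-\beta^2\omega/8+O(\beta^4)N.$$

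The vector $y$ is within $\sqrt\omega$ of a sign vector, so $y^T\Lambda y\le4\phi+4d\sqrt{N\omega}+2d\omega$. As $2d\alpha\le1/16$,

$$y^T(I+\eta\Lambda)y\le N+4\eta\phi+\beta^2\big(4d\alpha\sqrt{N\omega}-\omega/16\big)+O(\beta^4)N.$$

The expression in parentheses is at most $64d^2\alpha^2N$. Multiplying by $\beta^2$ and using $\beta\le\alpha$ completes the proof. ∎

**Proof of the error term theorem.** The column $x_i$ has four parts:

- a first coordinate $M=3nN$;
- the vector $z_i$;
- the numbers $\sqrt\eta\,(z_{iu}-z_{iv})$ for $uv\in\mathcal E$, in coordinates shared by all columns;
- the numbers $\sqrt\eta\,(z_{iu}+z_{iv})$ for $uv\in\mathcal E$, in coordinates used only by column $i$.

All entries are rational. Without its first coordinate, every column has squared norm $\nu=N+4\eta|\mathcal E|\le2N$.

For $|S|=t$, the Gram matrix of $X_S$ is $M^2\mathbf 1\mathbf 1^T+G$, where $G\succeq0$ has trace $t\nu$. Split $\mathbb R^t$ into the direction $\mathbf 1$ and its orthogonal complement. This shows that the top eigenvalue exceeds $M^2t+\mathbf 1^TG\mathbf 1/t$ by an amount between 0 and $\|G\|^2/(M^2t-\|G\|)\le1$. The unshared coordinates contribute at most $\nu$ to $\mathbf 1^TG\mathbf 1/t$. Since $t\ge N$,

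$$g(S)/t=\nu-\mu_S^T(I+\eta\Lambda)\mu_S\pm O(1).$$

Claim 7 therefore gives

$$e^*/t=\nu-\beta^2N-4\alpha\beta^4\big(\phi\pm O(\alpha)N\big). \tag{15}$$

The Gram matrix has positive entries. By the Perron–Frobenius theorem, the optimal line contains a convex combination of the inliers, so $\tau\le4\nu$. Also $p\ge n^{-\zeta}$, so $k^{1-\zeta}\le2t$. Consequently (12) implies

$$0\le\big(e(Q)-e^*\big)/t\le18\varepsilon N.$$

If $\varepsilon\le\alpha^2\beta^4$, then by (15) the value $e(Q)$ determines $\phi$ within $O(\alpha)N$. Fix $\alpha$ so that this error is below $\kappa N$.

Given a sufficiently small $\varepsilon$, take $\beta=1/\lfloor(\alpha^2/\varepsilon)^{1/4}\rfloor$. By (13), $L=2^{O(\sqrt\varepsilon N)}$, where the constant now also depends on $\alpha$ and $\zeta$. Building $X$, running the algorithm a constant number of times, and evaluating the best error would take time $2^{O(cN+\sqrt\varepsilon N)}$. For small $c$ and $\varepsilon$ this contradicts the randomized Gap-ETH. ∎

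## 7. Concluding Remarks

The bound of Ref. 1 can be strengthened to (2) and achieved by a randomized search whose exponent depends only on the rank. Under the hypotheses of Section 6, neither the linear growth of this exponent nor the power of $k$ in the term $k\tau$ can be improved.

The results are worst-case bounds. The factor $F$ is large, and we make no claim about practical speed. For relative error a gap remains: when $r=1$ and arbitrary factors depending on $\varepsilon$ are allowed, the best exponent lies between $\Omega(1/\sqrt\varepsilon)$, under the randomized Gap-ETH, and $O(1/\varepsilon)$.
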